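# Linear Separation for Set-Valued Systems with Infinite-Dimensional Image under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when the impossibility of a set-valued system with image in a Banach space implies linear separation, if the cone has empty interior. Suppose that the cone contains the nonempty quasi-relative interior of its closure. For closed convex data, and for a class of nonconvex data that includes integral systems, we prove that a local linear error bound at one solution of the non-strict system suffices. A restricted form of the bound is necessary and sufficient for separation by a functional that does not vanish on the cone. For closed convex data, no weaker concave modulus suffices, unless the closed cone has nonempty relative interior and finite codimension. Without convexity, a local version holds off a nowhere dense set, provided that the solutions of the non-strict system form a Baire space. We apply these results to strict complementarity, saddle points and vector optimization.

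## 1 Introduction

Optimality in a constrained problem can be expressed as the impossibility of a system. Image space analysis (for short, ISA) certifies this impossibility by separating the image of the system from a cone [1]. For a convex system and a cone with interior points, the Hahn–Banach theorem supplies the hyperplane. Many cones, such as that of $L^p[0,1]$ with $p<\infty$, have only a quasi-relative interior [2], and the usual rules of convex analysis may then fail [3].

Li and Yang [4, Theorem 4.3] proved that an impossible convexlike system is linearly separable if the cone generated by its extended image satisfies inclusion (3) below. They observed that this inclusion is hard to verify. They asked for other assumptions, and for results needing only a nonempty quasi-relative interior. Other known routes to separation use polyhedrality of one set [5], sequential normal compactness [6, 7], or quasi-regularity of the difference of the sets [8]. Recent separation theorems in groups assume a nonempty pseudo relative core [9].

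We replace (3) by an error bound. For cones that contain the nonempty quasi-relative interior of their closure, our main result, Theorem 4.1, derives proper separation from a linear error bound at a single solution of the non-strict system. It applies to closed convex systems and to some systems that need not be convexlike. A restricted form of the bound is also necessary for separation by a functional that does not vanish on the cone. In Banach spaces, for cones containing the nonempty quasi-interior of their closure, the theorem covers every system covered by [4, Theorem 4.3], and others besides. Theorem 4.3 determines which moduli of error bound guarantee proper separation of closed convex systems, for each cone whose closure has nonempty quasi-relative interior.

Several ingredients are classical. The passage from error bounds to exact penalties goes back to Ioffe [10], and dilated cones to Henig [11]. The closest results we know link such estimates with the proper efficiency of efficient points (Borwein and Zhuang [12], Deng [13]). Our restricted bound is in the spirit of Gfrerer's directional subregularity [14], and our convexity condition localizes near-subconvexlikeness [15]. In finite dimensions, Lourenço [16] goes the opposite way, from separating functionals to error bounds. Our difficulty is that no scalar function is given to be penalized, because different points may leave the quasi-relative interior through different faces. A category argument produces such a function.

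Section 2 fixes the setting. Section 3 proves the local result without convexity, and Sect. 4 contains the main theorem and its sharpness. Saddle points are treated in Sect. 5 and applications in Sect. 6.

## 2 Preliminaries and ISA for Set-Valued Systems

Throughout, $V$ is a real Banach space, $d(v,A)$ is the distance from $v$ to $A$, and $\operatorname{cone}A:=\bigcup_{t\ge0}tA$. Products carry the maximum norm. A point $a$ of a convex set $A$ belongs to $\operatorname{qri}A$ if $\operatorname{cl}\operatorname{cone}(A-a)$ is a subspace, and to $\operatorname{qi}A$ if this subspace is $V$. The interior of $A$ in its closed affine hull is $\operatorname{ri}A$.

Let $\mathcal H\subseteq V$ be nonempty and convex, and put $P:=\operatorname{cl}\mathcal H$. As in [4, Theorem 4.3], we assume that
$$0\notin\mathcal H,\qquad t\mathcal H\subseteq\mathcal H\ \ (t>0),\qquad \mathcal H+P=\mathcal H .$$
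Then $\mathcal H\cap(-P)=\emptyset$, so $P$ is not a subspace. Its positive polar is denoted by $P^*$.

Let $R$ be a nonempty set and let $F:R\rightrightarrows V$ have nonempty values. Suppressing the fixed parameter of [4], we consider the system
$$F(x)\cap\mathcal H\neq\emptyset,\quad x\in R. \tag{1}$$
A special case is
$$G(x)\cap C\ne\emptyset,\quad H(x)\cap D\neq\emptyset,\quad x\in R. \tag{2}$$
Here $V=U\times Z$, $F=G\times H$ and $\mathcal H=C\times D$, while $B:=\operatorname{cl}C$ and $D$ are closed convex cones.

The image is $\mathcal K:=F(R)$ and its extension is $\mathcal E:=\mathcal K-P$. The system is *impossible* if $\mathcal K\cap\mathcal H=\emptyset$, and *convexlike* if $\mathcal E$ is convex. The sets $\mathcal K$ and $\mathcal H$ are *linearly separable* if some $\lambda\in P^*\setminus\{0\}$ is nonpositive on $\mathcal K$. The separation is *proper* if $\lambda$ does not vanish identically on $\mathcal K\cup\mathcal H$.

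Theorem 4.3 of [4] states that an impossible convexlike system is linearly separable if
$$\operatorname{qi}(\operatorname{cone}\mathcal E)\subseteq\operatorname{cone}\mathcal E-\mathcal H, \tag{3}$$
and properly so if (3) holds with qri in place of qi.

For $e\in P\setminus(-P)$, put
$$\Lambda_e:=\{\lambda\in P^*:\lambda(e)=1\},\qquad \mathcal H_e:=\{v\in P:\lambda(v)>0\ \ \forall\lambda\in\Lambda_e\}.$$
The set $\Lambda_e$ is nonempty because $-e\notin P$. The next proposition shows that the cones used in the applications of [4] contain a set $\mathcal H_e$.

**Proposition 2.1** *The following statements hold:*

(i) *If $e\in\operatorname{qri}P$, then $e\notin -P$ and $\mathcal H_e=\operatorname{qri}P$.*

(ii) *In system (2), let $e=(e_0,0)$ with $e_0\in C$. If $C=\operatorname{qri}B$, then $\mathcal H_e=\mathcal H$. If $B$ is pointed and $C=B\setminus\{0\}$, then $\mathcal H_e\subseteq\mathcal H$.*

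*Proof* By the bipolar theorem, $v\in P$ lies in $\operatorname{qri}P$ iff each $\lambda\in P^*$ with $\lambda(v)=0$ vanishes on $P$. Hence, for $e\in\operatorname{qri}P$, the elements of $P^*$ that do not vanish on $P$ are exactly those with $\lambda(e)>0$. Such elements exist because $P$ is not a subspace. This proves (i).

In (ii), $\Lambda_e=\{\lambda\in B^*:\lambda(e_0)=1\}\times D^*$. Thus $(u,z)\in B\times D$ lies in $\mathcal H_e$ iff $\lambda(u)>0$ for all $\lambda\in B^*$ with $\lambda(e_0)=1$. This forces $u\ne0$. If $e_0\in\operatorname{qri}B$, it is equivalent to $u\in\operatorname{qri}B$ by (i). □

Error bounds may be stated in the space of the unknown, on the graph of $F$, or in the image space. The following notion covers all three.

**Definition 2.1** A *model* of (1) is a metric space $(\Gamma,\rho)$ with a locally Lipschitz map $T:\Gamma\to\operatorname{cone}\mathcal E$. The points of $\Sigma:=T^{-1}(P)$ are its *weak solutions*. The model is *admissible* if $\Sigma$ is a nonempty Baire space (for instance, complete) and
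$$\operatorname{conv}\mathcal K\subseteq\operatorname{cl}\operatorname{cone}(T(N)-P) \tag{4}$$
for every neighbourhood $N\subseteq\Gamma$ of every point of $\Sigma$.

A map $T$ on a convex set is *concave* if $T((1-s)\gamma+s\gamma')-(1-s)T\gamma-sT\gamma'\in P$ for all $\gamma,\gamma'$ and $s\in[0,1]$. We call a model *closed convex* if $\Gamma$ is a closed convex subset of a Banach space, $T$ is concave and $T(\Gamma)-P=\mathcal E$. Such a model exists in each of the following cases:

- $\mathcal E$ is closed and convex. Take $\Gamma=\mathcal E$.
- $R$ lies in a Banach space and the graph of $F$, or of $F-P$, is closed and convex. Take this graph, with the projection to $V$.
- $R$ is a closed convex subset of a Banach space and $F$ is single-valued, concave and locally Lipschitz. Take $T=F$.

**Proposition 2.2** *Assume that $\mathcal K\cap P\neq\emptyset$. The following models are admissible:*

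(i) *every closed convex model;*

(ii) *$\Gamma=R$ and $T=F$, where $F(x)=\int_0^1x(t)\,dt$ and $R\subseteq L^1([0,1];V)$ is closed and decomposable, that is, $1_Ax+(1-1_A)x'\in R$ for all $x,x'\in R$ and all measurable $A$.*

*Proof* In both cases $\Sigma$ is nonempty and complete. It remains to prove (4).

(i) Let $N$ be a neighbourhood of $\gamma_0\in\Sigma$ and let $v\in\operatorname{conv}\mathcal K$. The set $\mathcal E=T(\Gamma)-P$ is convex, so $v\in T\gamma-P$ for some $\gamma$. Since $T\gamma_0\in P$, concavity gives
$$sv\in T((1-s)\gamma_0+s\gamma)-P\subseteq T(N)-P$$
for small $s>0$.

(ii) We use the approximate Lyapunov argument (cf. Uhl [17]). Let $N$ be a neighbourhood of $x_0\in\Sigma$, and let $v=\sum_{i=1}^ka_iF(x_i)$ be a convex combination. Fix $s\in(0,1)$ and $\varepsilon>0$. Choose functions $\hat x_i$, constant on the cells of one finite measurable partition, with $\sum_{i=0}^k\|x_i-\hat x_i\|_1<\varepsilon$. Split each cell in the proportions $1-s,sa_1,\dots,sa_k$, and let $A_0,\dots,A_k$ be the unions of the corresponding pieces. Then $x:=\sum_{i=0}^k1_{A_i}x_i$ lies in $R$, and
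$$\|F(x)-(1-s)F(x_0)-sv\|\le2\varepsilon,\qquad \|x-x_0\|_1\le s\max_i\|x_i-x_0\|_1+2\varepsilon .$$
Fixing a small $s$ and letting $\varepsilon\to0$, we get $sv\in\operatorname{cl}(T(N)-P)$. □

The image in (ii) need not be convex, since Lyapunov's theorem fails in infinite dimensions.

## 3 Local Separation for Systems (1) and (2)

No convexity is assumed in this section. Fix $e\in P\setminus(-P)$. For real $n$ so large that the set below is nonempty, define
$$\varphi_n(v):=\min\{\lambda(v):\lambda\in\Lambda_e,\ \|\lambda\|\le n\},\qquad O_n:=\{v\in V:\varphi_n(v)>0\}.$$
The minimum is attained by weak* compactness. The function $\varphi_n$ is superlinear, $n$-Lipschitz and nonnegative on $P$. Hence the $O_n$ are open convex cones that decrease with $n$, and
$$e\in O_n,\qquad 0\notin O_n,\qquad O_n+P\subseteq O_n. \tag{5}$$

**Lemma 3.1** *The following statements hold:*

(i) *If $c\ge0$ and $\varphi_n(v)\le c\,d(v,P)$, then $v\notin O_{n+c}$.*

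(ii) *If a nonempty convex set $A$ misses $O_n$, then some $\lambda\in\Lambda_e$ is nonpositive on $A$.*

*Proof* (i) Let $\lambda$ attain $\varphi_n(v)$. By the Hahn–Banach theorem, there is $\mu\in P^*$ with $\|\mu\|\le1$ and $\mu(v)=-d(v,P)$. The functional $(\lambda+c\mu)/(1+c\mu(e))$ belongs to $\Lambda_e$, has norm at most $n+c$, and is nonpositive at $v$.

(ii) Separating $A$ from the open convex cone $O_n$ gives a functional that is nonpositive on $A$ and positive on $O_n$. Since $e+P\subseteq O_n$, a positive multiple of it belongs to $\Lambda_e$. □

**Definition 3.1** A model has an *error bound* at $\bar\gamma\in\Sigma$ if there is $\kappa>0$ such that
$$\rho(\gamma,\Sigma)\le\kappa\,d(T\gamma,P) \tag{6}$$
for all $\gamma$ near $\bar\gamma$. It has an *$e$-restricted error bound* at $\bar\gamma$ if, for some $\kappa$ and $m$, (6) holds for those $\gamma$ near $\bar\gamma$ with $T\gamma\in O_m$.

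An error bound is an $e$-restricted one for every $e$. The restricted bound has the advantage that strict constraints whose cone has interior points can be ignored.

**Proposition 3.1** *Let $V=V_1\times V_2$, $P=P_1\times P_2$, $T=(T_1,T_2)$, and $e=(e_1,e_2)$ with $e_1\in\operatorname{int}P_1$. If*
$$\rho(\gamma,T_2^{-1}(P_2))\le\kappa\,d(T_2\gamma,P_2)$$
*for all $\gamma$ near $\bar\gamma\in\Sigma$, then the model has an $e$-restricted error bound at $\bar\gamma$.*

*Proof* Let $P_1$ contain the ball of radius $\delta$ about $e_1$, and let $\ell$ be a Lipschitz constant of $T$ near $\bar\gamma$. Put $c:=2\kappa\ell$ and take $m\ge(1+c)/\delta$.

Let $\gamma$ be near $\bar\gamma$ with $T\gamma\in O_m$, and put $r:=d(T_2\gamma,P_2)$. Choose $\theta\in P_2^*$ with $\|\theta\|\le1$ and $\theta(T_2\gamma)=-r$. For any unit functional $\lambda\in P_1^*$, the pair $(\lambda,c\theta)$ has norm at most $1+c$ and value at least $\delta$ at $e$. Since $T\gamma\in O_m$, it follows that $\lambda(T_1\gamma)>cr$. Hence $P_1$ contains the closed ball of radius $cr$ about $T_1\gamma$.

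If $r=0$, then $\gamma\in\Sigma$. Otherwise choose $\gamma'\in T_2^{-1}(P_2)$ with $\rho(\gamma,\gamma')\le2\kappa r$. As $r\to0$ when $\gamma\to\bar\gamma$, the point $\gamma'$ is also near $\bar\gamma$. Thus $\|T_1\gamma'-T_1\gamma\|\le cr$, and so $\gamma'\in\Sigma$. In both cases $\rho(\gamma,\Sigma)\le2\kappa r\le2\kappa\,d(T\gamma,P)$. □

The next theorem says that, near most weak solutions at which the bound holds, the system remains impossible when $\mathcal H_e$ is enlarged to an open convex cone.

**Theorem 3.1** *Assume that $\mathcal K\cap\mathcal H_e=\emptyset$, and consider a model for which $\Sigma$ is a Baire space. There is a dense open subset $\Sigma_0$ of $\Sigma$ with the following property. If the model has an $e$-restricted error bound at $\bar\gamma\in\Sigma_0$, then*
$$T(N)\cap O_k=\emptyset\quad\text{for some $k$ and some neighbourhood $N\subseteq\Gamma$ of }\bar\gamma. \tag{7}$$

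*Proof* The set $\mathcal H_e$ does not contain $0$, and it is stable under positive multiples and under addition of $P$. Hence it misses $\operatorname{cone}\mathcal E\supseteq T(\Gamma)$. For each $\gamma\in\Sigma$, some element of $\Lambda_e$ therefore vanishes at $T\gamma$. So the closed sets
$$Z_n:=\{\gamma\in\Sigma:\varphi_n(T\gamma)=0\},$$
with $n$ running through the large integers, cover $\Sigma$. Let $\Sigma_0$ be the union of their interiors relative to $\Sigma$. It is open, and it is dense because $\Sigma$ is a Baire space.

Let the restricted bound hold at $\bar\gamma\in\Sigma_0$ with constants $\kappa$ and $m$. Choose $n$, $\ell$ and $\delta>0$ so that, on the open ball of radius $2\delta$ about $\bar\gamma$, the bound holds, $T$ is $\ell$-Lipschitz, and every weak solution lies in $Z_n$. Let $N$ be the open ball of radius $\delta$ about $\bar\gamma$.

Take $\gamma\in N$ with $T\gamma\in O_m$. Then $\rho(\gamma,\Sigma)<\delta$. Every $\gamma'\in\Sigma$ with $\rho(\gamma,\gamma')<\delta$ lies in $Z_n$, so $\varphi_n(T\gamma)\le n\ell\rho(\gamma,\gamma')$. Taking the infimum over $\gamma'$ gives
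$$\varphi_n(T\gamma)\le n\ell\,\rho(\gamma,\Sigma)\le n\ell\kappa\,d(T\gamma,P).$$
By Lemma 3.1 (i), $T\gamma\notin O_{n+n\ell\kappa}$. Thus (7) holds with $k:=\max\{m,\,n+n\ell\kappa\}$. □

Every closed nowhere dense set can occur as the exceptional set.

*Example 3.1* Let $A$ be a nonempty closed nowhere dense subset of a complete metric space $R=\Gamma$. Let $V=\ell^2$, indexed from $0$, let $\mathcal H=\operatorname{qi}\ell^2_+$ be the set of strictly positive sequences, and let $e\in\mathcal H$. Define the Lipschitz map $F=T$ by
$$(T\gamma)_0:=\rho(\gamma,A),\qquad (T\gamma)_i:=2^{-i}\max\{2^{-i}-\rho(\gamma,A),0\}\quad(i\ge1).$$
Then $\Sigma=\Gamma$, so (6) holds everywhere. Each $T\gamma$ has a zero coordinate, so the system is impossible.

Near a point outside $A$, one coordinate of $T$ vanishes identically, and (7) holds. Now let $\gamma\notin A$ tend to $\bar\gamma\in A$. The zero coordinates of $T\gamma$ are those with $i\ge j(\gamma)$, where $j(\gamma)\to\infty$. Any $\lambda\in\Lambda_e$ vanishing at $T\gamma$ satisfies
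$$1\le\|\lambda\|\Big(\sum_{i\ge j(\gamma)}e_i^2\Big)^{1/2}.$$
Hence, for each $k$, eventually $T\gamma\in O_k$. So (7) fails exactly on $A$.

## 4 Conditions for Impossibility of Systems (1) and (2)

We now prove the main result.

**Theorem 4.1** *Let $e\in P\setminus(-P)$ and fix an admissible model of system (1). The following statements are equivalent:*

(i) *There is $\lambda\in P^*$ with $\lambda(e)=1$ and $\lambda\le0$ on $\mathcal K$.*

(ii) *$\mathcal K\cap\mathcal H_e=\emptyset$, and the model has an $e$-restricted error bound at some weak solution.*

*In particular, assume that $\emptyset\neq\operatorname{qri}P\subseteq\mathcal H$ and that the model has an error bound at one weak solution. If system (1) is impossible, then $\mathcal K$ and $\mathcal H$ are properly linearly separable by a functional that is positive on $\operatorname{qri}P$.*

*Proof* (i)⇒(ii). The functional $\lambda$ is positive on $\mathcal H_e$ and nonpositive on $\operatorname{cone}\mathcal E$. Thus $\mathcal K\cap\mathcal H_e=\emptyset$. Moreover, $T(\Gamma)\cap O_m=\emptyset$ for $m\ge\|\lambda\|$, so the restricted bound holds vacuously.

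(ii)⇒(i). The weak solutions at which the restricted bound holds form a nonempty open subset of $\Sigma$. This subset meets the dense set $\Sigma_0$ of Theorem 3.1. Hence (7) holds at some weak solution. By (5) and the openness of $O_k$,
$$\operatorname{cl}\operatorname{cone}(T(N)-P)\cap O_k=\emptyset.$$
By (4), $\operatorname{conv}\mathcal K$ misses $O_k$, and Lemma 3.1 (ii) gives (i).

For the last assertion, take $e\in\operatorname{qri}P$ and use Proposition 2.1 (i). □

*Remark 4.1* Let $\emptyset\ne\operatorname{qi}P\subseteq\mathcal H$ and $e\in\operatorname{qi}P$. Then every impossible convexlike system that satisfies (3) has an admissible model satisfying (ii).

Indeed, [4, Theorem 4.3] gives a separating functional $\lambda$, and $\lambda(e)>0$. Take $\Gamma:=\{0\}\cup\{v\in\operatorname{cone}\mathcal E:\lambda(v)<0\}$, with $T$ the inclusion. Then $\Sigma=\{0\}$. Condition (4) holds because $s(v-\varepsilon e)\in\Gamma$ for all $v\in\mathcal E$ and $s,\varepsilon>0$. Now apply (i)⇒(ii).

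Thus, for these cones in Banach spaces, Theorem 4.1 covers every system that [4, Theorem 4.3] covers. The next example shows that it covers more, even among linear systems in one unknown.

*Example 4.1* Let $V=L^2(-1,1)$, $\mathcal H=\{v:v>0\text{ a.e.}\}$, $R=\mathbb R$ and $F(x)=xw$, where $w(t)=-\operatorname{sign}t$. The system is impossible. For $T=F$ we have $\Sigma=\{0\}$ and $d(F(x),P)=|x|$, so Theorem 4.1 applies.

Here $\operatorname{cone}\mathcal E=\mathcal E=\mathbb Rw-P$. Put $c(t):=-\max\{t,0\}$, so that $c\in\mathcal E$. A normal $\lambda$ to $\mathcal E$ at $c$ satisfies $\lambda\ge0$, $\int\lambda c=0$ and $\int\lambda w=0$. Hence $\lambda=0$ and $c\in\operatorname{qi}\mathcal E$. If $c$ belonged to $\mathcal E-\mathcal H$, then $xw-c>0$ a.e. for some $x$. This requires both $x>0$ and $t>x$ for almost all $t\in(0,1)$, which is impossible. So both versions of (3) fail.

Quasi-regularity of $\mathcal E$ in the sense of [8] fails too. It would make $\operatorname{cone}(\mathcal E-c)$ a subspace, which would contain $\mathcal H$, and this again gives $c\in\mathcal E-\mathcal H$. Finally, $P$ is not sequentially normally compact at $0$, since $P^*$ contains an orthonormal sequence.

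*Example 4.2* The Baire assumption cannot be omitted. Let $\mathcal H=\operatorname{qi}\ell^2_+$, let $R=\Gamma$ be the set of finitely supported nonnegative sequences, and let $F=T$ be the inclusion. The system is impossible, and (4) and (6) hold. There is no linear separation, because $\mathcal K$ is dense in $P$.

Letting $e$ vary in Theorem 4.1 gives an infinite-dimensional form of the Goldman–Tucker theorem on strict complementarity [18].

**Theorem 4.2** *Let $V$ be separable and $\mathcal K\cap P\neq\emptyset$. Assume that an admissible model has an error bound at some weak solution. Then there are $\bar v\in\mathcal K\cap P$ and $\bar\lambda\in P^*$ such that $\bar\lambda\le0$ on $\mathcal K$, and every $\mu\in P^*$ with $\mu(\bar v)=0$ vanishes on $P\cap\ker\bar\lambda$. If $V=L^p[0,1]$ with $1\le p<\infty$ and $P$ is its positive cone, then $\bar\lambda\bar v=0$ and $\bar\lambda+\bar v>0$ a.e.*

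*Proof* Put
$$S:=\{\lambda\in P^*:\|\lambda\|\le1,\ \lambda\le0\text{ on }\mathcal K\},\qquad \Phi:=\{p\in P:\lambda(p)=0\ \ \forall\lambda\in S\}.$$
By the Lindelöf property, there is a sequence $(\lambda_k)$ in $S$ such that the sets $\{\lambda_k>0\}$ cover $P\setminus\Phi$. Then $\bar\lambda:=\sum_{k\ge1}2^{-k}\lambda_k$ lies in $S$, and $P\cap\ker\bar\lambda=\Phi$.

As in the usual construction of quasi-relative interior points [2], take $(e_k)$ dense in $\{p\in\Phi:\|p\|\le1\}$ and put $e:=\sum_{k\ge1}2^{-k}e_k\in\Phi$. Any $\mu\in P^*$ with $\mu(e)=0$ vanishes on $\Phi$.

If $e\in-P$, then $\mu(e)=0$ for all $\mu\in P^*$, and any $\bar v\in\mathcal K\cap P$ will do. Otherwise, statement (i) of Theorem 4.1 fails because $e\in\Phi$. Hence there is $\bar v\in\mathcal K\cap\mathcal H_e$. For $\mu\in P^*$, the equality $\mu(\bar v)=0$ then forces $\mu(e)=0$.

In $L^p$, the inequality $\int\bar\lambda\bar v\le0$ gives $\bar\lambda\bar v=0$ a.e. If both functions vanished on a set $A$ of positive measure, then $\mu=1_A$ would vanish at $\bar v$ but not at $1_A\in P\cap\ker\bar\lambda$. □

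We next show that the linear rate in (6) is optimal. A *modulus* is a nonzero, continuous, concave and nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Put $\omega'(0):=\lim_{r\downarrow0}\omega(r)/r\in(0,\infty]$. A model has an *$\omega$-error bound* if $\rho(\gamma,\Sigma)\le\omega(d(T\gamma,P))$ for all $\gamma$ near some weak solution.

**Theorem 4.3** *Assume that $\operatorname{qri}P\neq\emptyset$, put $L:=\operatorname{cl}(P-P)$, and let $\omega$ be a modulus. The following statements are equivalent:*

(i) *Every impossible system (1) that has a closed convex model with an $\omega$-error bound is properly linearly separable.*

(ii) *$\operatorname{qri}P\subseteq\mathcal H$, and either* (a) *$\omega'(0)<\infty$, or* (b) *$\operatorname{ri}P\neq\emptyset$ and $L$ has finite codimension.*

*Proof* (ii)⇒(i). In case (a), $\omega(r)\le\omega'(0)r$, so Proposition 2.2 and Theorem 4.1 apply.

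Case (b) is classical, and we include the argument. A weak solution exists, so $-P\subseteq\mathcal E$. Suppose that there is no proper separation. Then every functional that is nonpositive on $\mathcal E$ vanishes on it, so $M:=\operatorname{cl}\operatorname{cone}\mathcal E$ is a subspace containing $L$. Choose $c_1,\dots,c_k\in\operatorname{cone}\mathcal E$ whose classes form a basis of $M/L$. The subset $\sum_i\mathbb R_+c_i-P$ of $\operatorname{cone}\mathcal E$ has interior points in $M$. A dense convex set with an interior point is the whole space. Hence $\operatorname{cone}\mathcal E=M\supseteq\mathcal H$, contradicting impossibility.

(i)⇒(ii). We use systems in which $R=\Gamma$ is a closed bounded convex subset of $V$ and $F=T$ is the inclusion. If $e\in\operatorname{qri}P\setminus\mathcal H$, then $R=\{e\}$ violates (i). It remains to construct a counterexample when both (a) and (b) fail.

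*Step 1.* There are a closed subspace $M\supseteq L$ and a closed convex set $Q$ such that
$$-P\subseteq Q\subseteq M,\qquad \operatorname{cl}\operatorname{cone}Q=M\ne\operatorname{cone}Q .$$
If $\operatorname{ri}P=\emptyset$, take $M=L$ and $Q=e-P$ with $e\in\operatorname{qri}P$. The equality $\operatorname{cone}Q=L$ would give $e\in\operatorname{ri}P$ by Baire's theorem.

If $L$ has infinite codimension, let $\pi:V\to V/L$ be the quotient map, and choose linearly independent unit vectors $z_i\in V/L$, $i\ge1$. Take
$$Q:=\pi^{-1}\Big\{\sum_ia_i2^{-i}z_i:|a_i|\le1\Big\},\qquad M:=\pi^{-1}(\operatorname{cl}\operatorname{span}\{z_i\}).$$
Then $\operatorname{cone}Q$ is dense in $M$. It differs from $M$, because $\pi(\operatorname{cone}Q)$ is $\sigma$-compact and an infinite-dimensional Banach space is not.

*Step 2.* Choose a unit vector $u\in M$ with $-u\notin\operatorname{cone}Q$. For each integer $m\ge1$, separate $-u/(2m)$ from $Q$. This gives $\lambda_m\in V^*$ with
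$$\lambda_m\le1\text{ on }Q,\qquad\lambda_m(u)\le-2m .$$
Since $-P\subseteq Q$, we have $\lambda_m\in P^*$. Since $\omega'(0)=\infty$, there is a sequence $\varepsilon_m$ decreasing strictly to $0$ such that
$$\omega(r)\ge4\|\lambda_{m+1}\|\,r\qquad(0\le r\le4\varepsilon_m). \tag{8}$$
Define the closed bounded convex set
$$R:=\{v\in M:\ \|v\|\le\varepsilon_1,\ \ \lambda_m(v)+\tfrac12\|v\|\le\varepsilon_m\ \ \forall m\}.$$
If $v\in R\cap P$, then $\|v\|\le2\varepsilon_m$ for all $m$. So $\Sigma=\{0\}$, and the system is impossible.

*Step 3.* Let $v\in R\setminus\{0\}$ and $r:=d(v,P)$. Choose $m$ with $4\varepsilon_{m+1}\le\|v\|<4\varepsilon_m$. Then $r\le\|v\|<4\varepsilon_m$, and
$$\|\lambda_{m+1}\|\,r\ge-\lambda_{m+1}(v)\ge\tfrac12\|v\|-\varepsilon_{m+1}\ge\tfrac14\|v\| .$$
By (8), $\|v\|\le\omega(r)$. Thus the $\omega$-error bound holds on all of $R$.

*Step 4.* Let $q\in Q$ with $\|q\|\le1$, let $n\ge1$ be an integer, and put $w:=q+u/n$. Then $\|w\|\le2$ and
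$$\lambda_m(w)+\tfrac12\|w\|\le2-2m/n.$$
The right-hand side is nonpositive for $m\ge n$ and at most $2$ for $m<n$. Hence $\frac12\varepsilon_nw\in R$. Letting $n\to\infty$ gives $q\in\operatorname{cl}\operatorname{cone}R$, and so $\operatorname{cl}\operatorname{cone}R=M$. A functional that is nonpositive on $R$ therefore vanishes on $M\supseteq R\cup\mathcal H$. There is no proper separation. □

For the positive cone of $L^p[0,1]$, $1\le p<\infty$, the construction has $M=V$. So no Hölder bound with exponent below $1$ guarantees any linear separation, and neither does a bound of order $r\log(1/r)$.

## 5 Saddle Points of Lagrangian Functions for System (2)

Let $G$ and $H$ have bounded values. The Lagrangian of [4] is
$$\mathcal L(x,\lambda,\theta):=-\sup_{u\in G(x)}\lambda(u)-\sup_{z\in H(x)}\theta(z),\qquad(x,\lambda,\theta)\in R\times B^*\times D^*.$$
A point $(\bar x,\bar\lambda,\bar\theta)$ of this set is a *saddle point* if
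$$\mathcal L(\bar x,\lambda,\theta)\le\mathcal L(\bar x,\bar\lambda,\bar\theta)\le\mathcal L(x,\bar\lambda,\bar\theta)\quad\text{for all }(x,\lambda,\theta)\in R\times B^*\times D^*.$$

**Theorem 5.1** *Let $\bar x\in R$ satisfy $G(\bar x)=\{0\}$ and $H(\bar x)\cap D\neq\emptyset$. Assume that an admissible model of (2) has an error bound at some weak solution, and that one of the following conditions holds:*

(a) *$C=\operatorname{qri}B$;*

(b) *$C=B\setminus\{0\}$, where $B$ is pointed and $U$ is separable.*

*Then (2) is impossible iff $\mathcal L$ has a saddle point $(\bar x,\bar\lambda,\bar\theta)$ with $\bar\lambda>0$ on $C$.*

*Proof* We have $\mathcal L(\bar x,\lambda,\theta)\le0=\mathcal L(\bar x,0,0)$ on $B^*\times D^*$. Hence $(\bar x,\bar\lambda,\bar\theta)$ is a saddle point iff $\mathcal L(\cdot,\bar\lambda,\bar\theta)\ge0$ on $R$, that is, iff $(\bar\lambda,\bar\theta)$ is nonpositive on $\mathcal K$. If in addition $\bar\lambda>0$ on $C$, then $\mathcal K$ misses $C\times D$.

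Conversely, let (2) be impossible. By Proposition 2.1 (ii) and Theorem 4.1, for each $e_0\in C$ there is $(\lambda,\theta)\in B^*\times D^*$ of norm one that is nonpositive on $\mathcal K$ and satisfies $\lambda(e_0)>0$. In case (a), this $\lambda$ is positive on $C$. In case (b), the Lindelöf property gives a sequence of such pairs $(\lambda_k,\theta_k)$ with $C\subseteq\bigcup_k\{\lambda_k>0\}$. Take $(\bar\lambda,\bar\theta):=\sum_k2^{-k}(\lambda_k,\theta_k)$. □

In comparison with [4, Theorems 4.4 (ii) and 5.3 (ii)], the error bound replaces three assumptions: the inclusion of type (3), the nonemptiness of $\operatorname{qi}C$ and $\operatorname{qi}D$, and the generalized Slater condition.

## 6 Some Applications

### 6.1 Systems for Which the Error Bound Is Automatic

Pointwise linear constraints of the following kind describe time-dependent network flows. Let $1\le p<\infty$ and $1/p+1/q=1$. Let $A_0$ and $A$ be constant matrices with $n$ columns, and let $b_0$ and $b$ be $L^p$ functions of matching dimensions. Put
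$$R:=\{x\in L^p([0,1];\mathbb R^n):A_0x(t)\ge b_0(t)\text{ a.e.}\}.$$
Let $P_1\neq V_1$ be a closed convex cone with nonempty interior in a Banach space $V_1$. Let $g:R\to V_1$ be locally Lipschitz and concave with respect to $P_1$.

**Corollary 6.1** *Assume that some $x\in R$ satisfies $g(x)\in P_1$ and $Ax\ge b$ a.e. Then exactly one of the following statements holds:*

(i) *Some $x\in R$ satisfies $g(x)\in\operatorname{int}P_1$ and, componentwise, $Ax>b$ a.e.*

(ii) *There is a nonzero $(\lambda,\theta)\in P_1^*\times L^q_+$ with $\lambda(g(x))+\int_0^1\theta\cdot(Ax-b)\,dt\le0$ for all $x\in R$.*

*Proof* The map $Tx:=(g(x),Ax-b)$ on $R$ is a closed convex model for $P=P_1\times L^p_+$. Take $e=(e_1,\mathbf 1)$ with $e_1\in\operatorname{int}P_1$. Then $e\in\operatorname{qi}P$, and (i) says that $T(R)$ meets $\mathcal H_e=\operatorname{qi}P$.

Hoffman's theorem [19] bounds the distance to a nonempty polyhedron by a multiple of the residual, with a constant depending only on the matrix. Given $x\in R$, project $x(t)$ onto $\{\xi:A_0\xi\ge b_0(t),\ A\xi\ge b(t)\}$. This gives a measurable function $x'$ with $\|x-x'\|_p\le\kappa\,d(Ax-b,L^p_+)$. Hence $x'\in R$ and $Ax'\ge b$ a.e. Proposition 3.1 now gives the $e$-restricted error bound, and Theorem 4.1 yields the alternative. □

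### 6.2 Nonconvex Vector Optimization

Let $R$ be a closed convex subset of a Banach space $X$. Let $f:X\to U$ and $g:X\to Z$ be locally Lipschitz and Gâteaux differentiable. Assume that $B$ is not a subspace and that $e_0\in\operatorname{qri}B$.

Let $x^*\in R$, with $g(x^*)\in D$, be *weakly efficient*: no $x\in R$ satisfies both $g(x)\in D$ and $f(x^*)-f(x)\in\operatorname{qri}B$. We use the model $\Gamma=R$, $Tx:=(f(x^*)-f(x),g(x))$. Then $\Sigma$ is the closed set of feasible points $x$ with $f(x^*)-f(x)\in B$.

**Theorem 6.1** *There is a dense open subset $\Sigma_0$ of $\Sigma$ with the following property. If the $(e_0,0)$-restricted error bound holds at $\bar x\in\Sigma_0$, then there is $(\lambda,\theta)\in B^*\times D^*$ such that $\lambda(e_0)=1$, $\theta(g(\bar x))=0$ and*
$$\lambda\big(f'(\bar x)(x-\bar x)\big)-\theta\big(g'(\bar x)(x-\bar x)\big)\ge0\qquad\forall x\in R .$$

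*Proof* Take $\Sigma_0$ from Theorem 3.1, so that (7) holds at $\bar x$. Let $x\in R$ and put $w:=T\bar x+T'(\bar x)(x-\bar x)$. As $s\downarrow0$,
$$T(\bar x+s(x-\bar x))=(1-s)T\bar x+s(w+o(1)).$$
If $w\in O_k$, the right-hand side lies in $P+O_k\subseteq O_k$ for small $s$, contrary to (7). Hence the convex set $T\bar x+T'(\bar x)(R-\bar x)$ misses $O_k$. Lemma 3.1 (ii) gives $(\lambda,\theta)\in\Lambda_{(e_0,0)}$ that is nonpositive on this set.

Taking $x=\bar x$ shows that the two nonnegative numbers $\lambda(f(x^*)-f(\bar x))$ and $\theta(g(\bar x))$ vanish. The inequality follows. □

If $x^*$ is isolated in $\Sigma$, it belongs to $\Sigma_0$. In contrast with [7], no normal compactness is assumed.

## 7 Conclusions

For systems with an admissible model and a cone containing the nonempty quasi-relative interior of its closure, a linear error bound at one weak solution turns impossibility into proper linear separation. This gives one answer, in Banach spaces, to the request in [4] for other assumptions that need only the quasi-relative interior. For closed convex systems, the linear rate is optimal for every such cone outside the classical case (b) of Theorem 4.3. Without convexity, the nowhere dense exceptional set of Theorem 3.1 cannot be reduced in general.

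Our proofs use a norm on the image space. They do not replace [4, Theorem 4.3] in non-normable spaces, or for cones $\mathcal H$ that contain no set $\mathcal H_e$.
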